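\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\half}{\tfrac12}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\interior}{int}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{Are Sure Choices and Coin Flips Enough?}\\
\textbf{A Short Proof of the Collective Rationalizability Theorem}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pooled choice frequencies are averages over people with different tastes. \citet{si} characterizes the averages that can arise when everyone obeys Simple Scalability, Moderate Utility, or Weak Utility. Up to closure they form a polytope, described both by a finite list of points and by a linear system. The original proof relies on a representation theorem for each model, a rank computation for vertices, and Balas's theorem on unions of polytopes. This paper proves the full characterization from the definitions of the models, using none of these results. Rounding at a random threshold reduces every individual to types who either choose for sure or flip a fair coin, and such types have explicit one-line representations. The same argument shows that, without the closure, the attainable averages are exactly the interior of the polytope.
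\end{abstract}

\section{Introduction}

A population can violate a model of random choice even though each of its members satisfies it. To learn from pooled data whether some options are harder to compare than others, one must therefore know which choice frequencies heterogeneity can produce on its own. \citet[Theorem~1]{si} answers this question for three models: Simple Scalability, Moderate Utility, and Weak Utility. In each case, a vector of frequencies is \textit{collectively rationalizable} exactly when it lies in the convex hull of an explicit finite set, and exactly when an explicit linear system is feasible.

Si's proof starts from a complete description of individual behavior. It invokes the theorems of \citet{tr}, \citet{hn}, and \citet{ls}, which equate the three models with strong, moderate, and weak stochastic transitivity. It then passes to closures, writes each closure as a union of polytopes, and locates their vertices by counting linearly independent active constraints. Finally it applies Balas's theorem on the convex hull of a union. Much of the work lies in the representation theorems. For Moderate Utility, one must construct a utility and a metric that reproduce the entire ordering of an arbitrary moderately transitive table of probabilities.

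This paper shows that the complete description of individual behavior is unnecessary. Draw a threshold $t$ uniformly from $(\half,1)$. Round every choice probability above $t$ to $1$, every one below $1-t$ to $0$, and the rest to $\half$. Rounding preserves weak inequalities between probabilities and returns the original rule on average. Since the theorem concerns only averages, only the rounded rules need to be represented.

A rounded rule has just two levels of confidence, which makes it easy to represent. Number the options from worst to best, use these numbers as utilities, and let the difficulty of comparing distinct options be
\[
c(x,y)=\begin{cases}
|x-y| & \text{if the choice between them is sure},\\
|x-y|+1 & \text{if it is a coin flip}.
\end{cases}
\]
The choice is then sure exactly when the utility gap reaches the difficulty. This formula handles Moderate and Weak Utility together. For Simple Scalability, the table of probabilities itself, read as a step function, serves as the response function.

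The resulting proof is one cycle of three implications and invokes no outside theorem. It covers all three models and any number of options, and it includes the description of the vertices in Si's Lemma~1. Si's statistical test takes the polytope as an input and is not revisited here.

\paragraph{Related Literature.}
The theorem and the polytopes in its statement are due to \citet{si}, whose proof is the only earlier one I know. Several ingredients of the present proof are classical, and I reprove what I use. Writing a point as an average of its level sets is the standard way to treat order polytopes \citep{stanley}. Thresholding choice probabilities to obtain deterministic relations appears in \citet{roberts} and \citet{f73,f78}; \citet{ot} use it in connection with moderate stochastic transitivity. The linear system is the disjunctive formulation of \citet{balas}, and the rescaling step in its proof is the usual one.

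On the side of representations, the inequality implied by Moderate Utility is due to \citet{halff}. The link between strong transitivity and monotone tables goes back at least to \citet{tr}; see also \citet{ak}. Weakly monotone response functions are studied by \citet{f73}. The closest precedents for the metric above are \citet{hn}, who also start from a rank utility and distort distance on the line, and \citet{av}, who represent acyclic relations by pair-dependent thresholds and partial orders by thresholds obeying the triangle inequality. The contribution here is to round \textit{before} representing, so that a two-level construction can take the place of the probabilistic representation theorems.

Section~\ref{sec:model} states the results and works through an example. Section~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Random Choice and Collective Rationalizability}\label{sec:model}

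\subsection{The Three Models}

Let $Z$ be a set of $n\ge2$ options and put $m=\binom n2$. A \textit{choice rule} is a map $\rho:Z^2\to[0,1]$ with $\rho(x,y)+\rho(y,x)=1$. In particular $\rho(x,x)=\half$. Recording one probability for each unordered pair identifies the set of rules with $[0,1]^m$.

\begin{definition}[\textbf{Individual Representations}]\label{def:models}
A choice rule $\rho$ satisfies
\begin{enumerate}[(i).]
\item Simple Scalability (SS) if $\rho(x,y)=F(u(x),u(y))$ for some $u:Z\to\R$ and $F:\R^2\to(0,1)$, where $F$ increases strictly in its first argument, decreases strictly in its second, and obeys $F(a,b)+F(b,a)=1$;
\item Weak Utility (WU) if
\[
\rho(x,y)=F\left(\frac{u(x)-u(y)}{c(x,y)}\right)\qquad\text{for all }x\ne y,
\]
where $u:Z\to\R$, the function $F:\R\to[0,1]$ is strictly increasing with $F(s)+F(-s)=1$, and $c:Z^2\to\R$ is symmetric, zero on the diagonal, and positive off it;
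\item Moderate Utility (MU) if it has a WU representation in which $c$ obeys the triangle inequality.
\end{enumerate}
\end{definition}

\subsection{Collective Rationalizability}

Fix one of the three models, and let $M\subseteq[0,1]^m$ be the set of rules that satisfy it. The averages over finite populations form the set $\conv M$.

\begin{definition}[\textbf{Collective Rationalizability}]
A choice rule is collectively rationalizable by the model if it belongs to $\cl(\conv M)$.
\end{definition}

Taking the closure is the convention of \citet[Section~2.2.1 and Appendix~A.3]{si}. Proposition~\ref{prop:interior} in the Appendix determines exactly what it adds.

\subsubsection{The Characterization}

The statement uses the polytopes of \citet[Section~2.2.1 and Appendix~A.1]{si}, which I call \textit{cells}. Given a linear order $\succ$ on $Z$, consider the conditions
\begin{align}
\rho(x,y)&\ge\half &&\text{whenever }x\succ y,\label{eq:weak}\\
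\rho(x,z)&\ge\max\{\rho(x,y),\rho(y,z)\} &&\text{whenever }x\succ y\succ z,\label{eq:strong}\\
\rho(x,z)&\ge\min\{\rho(x,y),\rho(y,z)\} &&\text{whenever }x\succ y\succ z.\label{eq:moderate}
\end{align}
Call a list $e_1,\dots,e_m$ of the pairs $(x,y)$ with $x\succ y$ \textit{admissible} if, whenever $x\succ y\succ z$, the pair $(x,z)$ comes after at least one of $(x,y)$ and $(y,z)$.

\begin{definition}[\textbf{Cells}]\label{def:cells}
Each linear order has one WU cell, consisting of the rules that satisfy \eqref{eq:weak}, and one SS cell, consisting of those that satisfy \eqref{eq:weak} and \eqref{eq:strong}. It has one MU cell for each admissible list, consisting of the rules with $\half\le\rho(e_1)\le\dots\le\rho(e_m)$.
\end{definition}

\begin{remark}\label{rem:sort}
A rule lies in some MU cell of $\succ$ if and only if it satisfies \eqref{eq:weak} and \eqref{eq:moderate}. Necessity is immediate. For sufficiency, list the pairs by increasing probability, and in a tie put first the pair whose members are closer together in $\succ$. By \eqref{eq:moderate} this list is admissible.
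\end{remark}

Write the cells of the fixed model, over all linear orders, as
\[
C_k=\{q\in[0,1]^m: A_kq\le b_k\},\qquad k=1,\dots,K,
\]
and let $P$ be the set of all their vertices. This is Si's $P_{\mathrm{SS}}$, $P_{\mathrm{MU}}$, or $P_{\mathrm{WU}}$. For SS and WU, $K=n!$.

\textbf{\textit{Step 1: Reduce to sure choices and coin flips.}} Call a rule \textit{ternary} if all its values lie in $\{0,\half,1\}$. Rounding at a random threshold gives the following.

\begin{lemma}[\textbf{Rounding}]\label{lem:round}
Every cell is the convex hull of the ternary rules it contains, and these rules are exactly its vertices.
\end{lemma}

\textbf{\textit{Step 2: Represent the rounded rules.}} A ternary rule in a cell has a representation whose response function is a step function. A small admixture of the logistic function makes that response strictly monotone.

\begin{lemma}[\textbf{Representation of Vertices}]\label{lem:represent}
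$P\subseteq\cl M$.
\end{lemma}

These two steps yield Si's theorem.

\begin{theorem}[\textbf{Characterization of Collective Rationalizability}]\label{thm:main}
For each of SS, MU, and WU, and every $\rho\in[0,1]^m$, the following statements are equivalent.
\begin{enumerate}[(i).]
\item $\rho$ is collectively rationalizable by the model.
\item $\rho\in\conv P$.
\item There are $\rho_1,\dots,\rho_K\in\R^m$ and $w_1,\dots,w_K\ge0$ with
\begin{equation}\label{eq:system}
\rho=\sum_{k=1}^K\rho_k,\qquad \sum_{k=1}^K w_k=1,\qquad
\mathbf 0\le\rho_k\le w_k\mathbf 1,\quad A_k\rho_k\le w_kb_k\quad\text{for all }k.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{remark}
It does not matter whether the closure is taken before or after averaging. Lemma~\ref{lem:represent} gives $\conv P\subseteq\conv(\cl M)\subseteq\cl(\conv M)$, and the two ends agree by the theorem.
\end{remark}

\subsubsection{Example: Rounding with Three Options}

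Take $3\succ2\succ1$ and write rules as $(\rho(3,2),\rho(2,1),\rho(3,1))$. The snack-food frequencies quoted in the introduction of \citet{si} are $(0.84,0.58,0.61)$, which lie in an MU cell. As the threshold passes $0.58$, $0.61$, and $0.84$, the sure choices turn into coin flips one at a time. The resulting decomposition is
\[
(0.84,0.58,0.61)=0.16\,(1,1,1)+0.06\,(1,\half,1)+0.46\,(1,\half,\half)+0.32\,(\half,\half,\half).
\]
For the third rule on the right, the formula in the Introduction gives $c(3,2)=1$, $c(2,1)=2$, and $c(3,1)=3$, which is a metric. The ratios of utility gap to difficulty are $1$, $\frac12$, and $\frac23$. A response function that jumps from $\half$ to $1$ at ratio $1$ therefore returns $(1,\half,\half)$.

\section{Conclusion}\label{sec:conclusion}

Once heterogeneity is allowed, the three models are determined, up to closure, by the types who either choose for sure or flip a coin. Intermediate probabilities arise by mixing these types. For this reason the characterization of collective rationalizability can be proved without deciding which individual rules have a representation.

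\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:round}}

\begin{proof}
For $t\in(\half,1)$, let $\theta_t(r)$ equal $1$ if $r>t$, equal $0$ if $r<1-t$, and equal $\half$ otherwise. This map is nondecreasing, fixes $\half$, and satisfies $\theta_t(r)+\theta_t(1-r)=1$. Every inequality defining a cell compares a probability either with another probability or with $\half$. Hence, if $\rho$ lies in a cell, so does the ternary rule $\theta_t\circ\rho$.

Let $t$ be uniform on $(\half,1)$. For $r\ge\half$ we have $\mathbb E\,\theta_t(r)=\half+\half(2r-1)=r$, and the case $r<\half$ follows by symmetry. Thus
\begin{equation}\label{eq:average}
\rho=\mathbb E\,[\theta_t\circ\rho].
\end{equation}
There are finitely many ternary rules, so this is a finite convex combination. In particular, every vertex is ternary. Conversely, a ternary rule in the cell is a corner of the box defined by \eqref{eq:weak}. That box contains the cell, so the rule is a vertex of the cell.
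\end{proof}

\subsection{Proof of Lemma~\ref{lem:represent}}

\begin{proof}
Let $p$ be a vertex of a cell of $\succ$; it is ternary by Lemma~\ref{lem:round}. Label the options $1,\dots,n$ so that $\succ$ becomes $>$, and put $u(x)=x$. Let $\Lambda(s)=1/(1+e^{-s})$ and $0<\varepsilon<1$. For each model we construct a rule in $M$ whose entries are within $\varepsilon$ of those of $p$.

\textit{Weak Utility.} Put $c(x,x)=0$ and, for $x\ne y$, define
\[
c(x,y)=|x-y|+\mathbf 1\{p(x,y)=\half\}.
\]
This function is symmetric and positive off the diagonal. Let $G(s)$ equal $1$ if $s\ge1$, equal $0$ if $s\le-1$, and equal $\half$ otherwise. For $x>y$, the ratio $(x-y)/c(x,y)$ is $1$ when $p(x,y)=1$ and lies in $(0,1)$ when $p(x,y)=\half$. Since $G(s)+G(-s)=1$, it follows that
\[
p(x,y)=G\left(\frac{x-y}{c(x,y)}\right)\qquad\text{for all }x\ne y.
\]
Now $F=(1-\varepsilon)G+\varepsilon\Lambda$ meets the requirements of Definition~\ref{def:models} and is within $\varepsilon$ of $G$.

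\textit{Moderate Utility.} Use the same $u$, $c$, and $F$. We need only check $c(x,z)\le c(x,y)+c(y,z)$ for distinct $x,y,z$ with $x>z$. If $y$ is not between $x$ and $z$, then $|x-y|+|y-z|\ge|x-z|+2>c(x,z)$. If $x>y>z$, then $|x-z|=|x-y|+|y-z|$. Moreover, by \eqref{eq:moderate}, $p(x,z)=\half$ forces $p(x,y)=\half$ or $p(y,z)=\half$, so an extra $1$ on the left is matched on the right.

\textit{Simple Scalability.} For $x>y$ and any $z$, we have $p(x,z)\ge p(y,z)$. If $z<y$, this is \eqref{eq:strong}. If $y\le z\le x$, then $p(x,z)\ge\half\ge p(y,z)$. If $z>x$, then \eqref{eq:strong} gives $p(z,y)\ge p(z,x)$, which is equivalent. So $p$ is nondecreasing in its first argument, and hence nonincreasing in its second. Let $\kappa(a)=\min\{n,\max\{1,\lfloor a\rfloor\}\}$, a nondecreasing map from $\R$ to $Z$ that fixes $Z$. Then
\[
F(a,b)=(1-\varepsilon)\,p(\kappa(a),\kappa(b))+\varepsilon\Lambda(a-b)
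\]
meets the requirements of Definition~\ref{def:models} and is within $\varepsilon$ of $p$ on $Z^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
(i)$\Rightarrow$(iii). The set of $\rho$ satisfying (iii) is a linear image of a bounded polyhedron, so it is convex and compact. It contains every cell: for $\rho\in C_k$, take $w_k=1$, $\rho_k=\rho$, and all other variables zero. It therefore suffices to show that every $\rho\in M$ lies in a cell.

Let $\succ$ rank the options by the utility $u$ in a representation of $\rho$, breaking ties arbitrarily. The monotonicity and symmetry of $F$ give \eqref{eq:weak} in all three models, and \eqref{eq:strong} under SS. Under MU, take $x\succ y\succ z$ and let $r\ge0$ be the smaller of $\frac{u(x)-u(y)}{c(x,y)}$ and $\frac{u(y)-u(z)}{c(y,z)}$. Then
\[
u(x)-u(z)\ge r\,\bigl(c(x,y)+c(y,z)\bigr)\ge r\,c(x,z).
\]
Hence $\rho(x,z)\ge F(r)=\min\{\rho(x,y),\rho(y,z)\}$, and Remark~\ref{rem:sort} places $\rho$ in an MU cell.

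(iii)$\Rightarrow$(ii). In \eqref{eq:system}, $w_k=0$ forces $\rho_k=0$, while $w_k>0$ gives $\rho_k/w_k\in C_k$. Thus $\rho=\sum_{w_k>0}w_k(\rho_k/w_k)$ is a convex combination of points of cells. By Lemma~\ref{lem:round}, each of these points lies in $\conv P$.

(ii)$\Rightarrow$(i). The set $\cl(\conv M)$ is convex, and it contains $P$ by Lemma~\ref{lem:represent}.
\end{proof}

\subsection{Extra Result: The Theorem without Closure}

The following refinement is not needed for Theorem~\ref{thm:main}.

\begin{proposition}[\textbf{Exact Population Averages}]\label{prop:interior}
For each of the three models, $\conv M$ is the interior of $\conv P$ in $\R^m$.
\end{proposition}

\begin{proof}
Put $Q=\conv P$, and let $h$ be the rule identically equal to $\half$. For $x\ne y$, modify $h$ so that $x$ is chosen over $y$ for sure. The modified rule satisfies \eqref{eq:weak}--\eqref{eq:moderate} for any order with $x$ at the top and $y$ at the bottom, so it lies in a cell and hence in $Q$. These rules displace $h$ in both directions along every coordinate axis. Therefore $h\in\interior Q$.

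Let $\rho\in M$. Its entries lie in $(0,1)$: for SS by definition, and for MU and WU because a strictly increasing map $\R\to[0,1]$ omits both endpoints. Hence $\theta_t\circ\rho=h$ for all $t$ close enough to $1$. As shown in the proof of Theorem~\ref{thm:main}, $\rho$ lies in a cell, so \eqref{eq:average} gives $\rho=\delta h+(1-\delta)q$ with $0<\delta\le1$ and $q\in Q$. Thus $\rho$ belongs to $\delta\interior Q+(1-\delta)q$, an open subset of $Q$. Since $\interior Q$ is convex, $\conv M\subseteq\interior Q$.

Conversely, a convex subset of $\R^m$ has the same interior as its closure \citep[Theorem~6.3]{rock}. By Theorem~\ref{thm:main}, $\interior Q=\interior(\conv M)\subseteq\conv M$.
\end{proof}

\end{document}
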